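# Imbens–Manski inference in any dimension for partially identified smooth convex models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies confidence sets for a partially identified parameter with a bounded convex identified set. We assume that the estimated set is nonempty and that its support function has a Gaussian limit, reproduced by the posterior, uniformly over a class of distributions. We prove that the estimated set is then, near each of its points, a translate of the true set up to an error of smaller order than the sampling error. This extends Stoye's superefficiency lemma from intervals to convex sets of any shape in any Banach space.

If the limiting variances are bounded away from zero in the directions tested, the result yields a posterior-calibrated confidence set that needs no moment selection or tuning parameter. Its smallest coverage over the identified set converges to the nominal level at every distribution in the class, uniformly, including at and near point identification. In $\mathbb R^d$ the studentized critical value is asymptotically at most that of a $d$-dimensional Wald ellipsoid. With an efficient estimator, the studentized set is asymptotically minimax against distant local alternatives.

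**JEL classification:** C11, C12, C14

**Keywords:** Partial identification; Support function; Superefficiency; Uniform coverage; Bernstein–von Mises theorem

## 1. Introduction

Inference under partial identification can aim at the identified set or at the true parameter inside it. For a scalar parameter, Imbens and Manski (2004) and Stoye (2009) solved the second problem when the estimated bounds are ordered and asymptotically normal. Their critical value moves with the estimated length of the interval, from the two-sided to the one-sided normal quantile, and no pretest is needed. This paper solves the corresponding problem for general convex sets.

We start from the smooth convex models of Liao and Simoni (2019). The identified set $\Theta(\phi)$ is indexed by a point-identified parameter $\phi$ and has support function
$$S_\phi(\nu):=\sup_{\theta\in\Theta(\phi)}\langle\nu,\theta\rangle,\qquad \|\nu\|=1 .$$
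Liao and Simoni use its posterior to cover the identified set exactly. Their confidence set for the parameter is conservative, their theory is for a fixed distribution, and their evidence for sets that shrink with the sample size is numerical.

The obstacle is the *slack function*
$$s_\phi(\theta,\nu):=\sqrt n\{S_\phi(\nu)-\langle\nu,\theta\rangle\}.$$
The coverage of $\theta$ depends on all of $s_\phi(\theta,\cdot)$, which records the nearby corners, the curvature and the thickness of the set. At a given $\theta$ this function cannot be estimated consistently. Uniformly valid methods therefore replace it by a conservative bound.

We show that, although the slack function of a given point cannot be estimated, the *collection* of slack functions can. Suppose the estimated set $\Theta(\hat\phi)$ is nonempty and its support function is asymptotically Gaussian. Then each point $\theta$ of the true set $\Theta(\phi_0)$ has a partner $\hat\theta\in\Theta(\hat\phi)$, and conversely, with
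$$\sup_{\|\nu\|=1}\frac{|s_{\hat\phi}(\hat\theta,\nu)-s_{\phi_0}(\theta,\nu)|}{1+s_{\phi_0}(\theta,\nu)}=o_P(1), \tag{1.1}$$
uniformly over the points. We call this property *local rigidity*. It requires no condition on the shape of the convex set, which may change with $n$. A worst case over $\Theta(\hat\phi)$ therefore reproduces the worst case over $\Theta(\phi_0)$, even though the partners are unknown.

### 1.1. Overview of the results

The following statements assume a nonempty estimated set, a uniform Gaussian limit under both sampling and the posterior, and nondegenerate variances (Assumption 2.1). The nominal level is $1-\tau>1/2$.

**Construction.** For each $\theta\in\Theta(\hat\phi)$, compute the $1-\tau$ posterior quantile of the distance from $\theta$ to $\Theta(\phi)$. Expand $\Theta(\hat\phi)$ by the largest of these quantiles and call the result $\widehat C$. Covering the identified set requires a quantile of a supremum, whereas $\widehat C$ uses a supremum of quantiles.

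**Coverage properties.** Over the class $\mathcal P$ of distributions, with identified sets $\Theta_P$, we prove
$$\sup_{P\in\mathcal P}\Big|\inf_{\theta\in\Theta_P}P(\theta\in\widehat C)-(1-\tau)\Big|\to0. \tag{1.2}$$
This is stronger than correct asymptotic size, which requires equality only at the worst distributions. A localized version, which uses a shrinking window, keeps (1.2) and is also exact at every fixed boundary point.

**Optimality.** Suppose the estimator is efficient, and let $c$ be the limit of the studentized critical value. Local alternatives lying $z_{1-\beta}+c$ standard errors outside the identified set are excluded with limiting probability at least $1-\beta$. As $\beta\to0$, no valid confidence set improves on the constant $c$.

**The posterior of the identified set.** In $\mathbb R^d$, the posterior of the set near any of its points is asymptotically a Gaussian translation of a nonrandom convex shape. Only $d$ degrees of freedom matter, even when $\phi$ is infinite-dimensional.

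### 1.2. Related literature

The closest result is Lemma 3 of Stoye (2009): ordered, asymptotically normal endpoint estimators estimate the length of a short interval superefficiently. Theorem 4.1 reduces to this statement on the real line. Bontemps et al. (2012) use Stoye's results in set identified linear models. Frandsen and Pond (2025) extend the Imbens–Manski interval to vectors. Imai and Okamoto (2026) extend it to functions, using the endpoints and widths of the pointwise identified intervals. For a general convex set, the quantity to be estimated is the whole local shape.

Local rigidity is an asymptotic, local relative of the fact that an exactly Gaussian random convex set is a random translate of a fixed set (Lyashenko, 1983; Puri and Ralescu, 1985). Pichler (2017) describes boundary fluctuations of Minkowski averages for a fixed distribution.

Support function inference was developed by Beresteanu and Molinari (2008), Chandrasekhar et al. (2012) and Kaido and Santos (2014), among others. Maximizing pointwise critical values over an estimated set goes back to Chernozhukov et al. (2007), and our localization is in the spirit of Berger and Boos (1994). Moment selection (Andrews and Soares, 2010; Andrews and Shi, 2017) is uniformly valid in many models outside our scope, but it does not satisfy (1.2); see Section 6. Our lower bound adapts the admissibility argument of Stein (1956). Armstrong (2014) discusses minimax testing with moment inequalities.

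On the Bayesian side, Moon and Schorfheide (2012) show that ordinary credible sets for $\theta$ undercover. Kline and Tamer (2016), Chen et al. (2018), Liao and Simoni (2019) and Giacomini and Kitagawa (2021) obtain exact coverage of the identified set under their respective conditions. Here the posterior gives exact coverage of the parameter.

Section 2 gives the model and Section 3 the confidence set. Section 4 contains the rigidity, coverage and optimality theorems. Section 5 gives the local Bernstein–von Mises theorem, Section 6 two illustrations, and Section 7 a discussion. Proofs are in the Appendix.

We write $D_n$ for the data, $P(\cdot|D_n)$ for the posterior, $\Phi_N$ for the standard normal distribution function, and $z_p=\Phi_N^{-1}(p)$. Weak convergence, denoted $\rightsquigarrow$, is as in van der Vaart and Wellner (1996). Real-valued statistics are assumed measurable, and lower bounds on the probability of other events refer to inner probability.

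## 2. General setup

### 2.1. The model

Let $\mathbb E$ be a real Banach space and $\mathbb S$ the unit sphere of its dual. The leading case is $\mathbb E=\mathbb R^d$. For $\phi$ in an arbitrary parameter space $\Phi$, let
$$\Theta(\phi):=\{\theta\in\mathbb E: M_\phi\theta\in K(\phi)\}.$$
Here $K(\phi)$ is **nonempty**, closed, bounded and convex, and $M_\phi$ is a bounded invertible linear operator. From now on $S_\phi$ is the support function of $K(\phi)$, and
$$s_\phi(\theta,\nu):=\sqrt n\{S_\phi(\nu)-\langle\nu,M_\phi\theta\rangle\}.$$
Thus $\theta\in\Theta(\phi)$ if and only if $s_\phi(\theta,\cdot)\ge0$. The Introduction described the case $M_\phi=I$. The operator is included to cover regressions with random design.

The data distribution $P$ belongs to a class $\mathcal P$ and determines $\phi(P)$ and $\Theta_P:=\Theta(\phi(P))$. We assume that $\|M_{\phi(P)}\|$ and $\|M_{\phi(P)}^{-1}\|$ are bounded over $\mathcal P$, and that every $\Theta_P$ lies in the centered ball of radius $R-1>0$. Let $B$ be the closed centered ball of radius $R$.

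The estimator $\hat\phi$ and the posterior draws take values in $\Phi$. It is enough that they do so with probability tending to one. Unlike Liao and Simoni, we do not assign a formal support function to an empty set.

**Example 2.1** (*Finite-dimensional reduced form*). Let $M_\phi=I$ and $\phi\in\mathbb R^k$. Suppose the local linear approximation of Liao and Simoni holds,
$$\sup_{\nu\in\mathbb S}|S_{\phi_1}(\nu)-S_{\phi_2}(\nu)-A(\nu)^T(\phi_1-\phi_2)|=o(\|\phi_1-\phi_2\|),$$
uniformly on $O(n^{-1/2})$ neighborhoods of the true values $\phi_n$, with $A$ bounded. If $\sqrt n(\hat\phi-\phi_n)$ and the posterior of $\sqrt n(\phi-\hat\phi)$ have the same centered normal limit $\zeta$, then parts (i) and (ii) of Assumption 2.1 below hold with $\mathbb G(\theta,\nu)=A(\nu)^T\zeta$. □

**Example 2.2** (*Random sets and interval regression*). We observe i.i.d. pairs $(\mathcal X_i,m_i)$. Here $\mathcal X_i\subset\mathbb R^d$ is nonempty, compact and convex with support function $h_i$, and $m_i$ is a $d\times d$ matrix. Let $\phi=P$, $S_\phi=Eh_i$ and $M_\phi=Em_i$.

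For a just-identified instrumental regression with outcome in $[Y_1,Y_2]$, regressors $x$ and instruments $v$, take $\mathcal X=\{vy:y\in[Y_1,Y_2]\}$ and $m=vx^T$. With nonnegative instruments, the inequality model of Liao and Simoni corresponds to $\mathcal X=\prod_j[v_jY_1,v_jY_2]$. The support function of $\Theta(\phi)$ need not be differentiable in $\phi$, but that of $K(\phi)$ is linear. □

**Example 2.3** (*A distribution function with missing data*). Let $H(t)=P(Y\le t,\ Y\text{ observed})$ and $p=H(\infty)$. In $\mathbb E=\ell^\infty(\mathbb R)$, the closed identified set for the distribution function of $Y$ is $H+(1-p)\mathcal Q$, where $\mathcal Q$ is the closure of the set of all distribution functions. □

### 2.2. The main assumption

The researcher chooses a nonempty set of directions $\mathcal V\subset\mathbb S$ and positive weights $\hat\omega(\theta,\nu)$. In $\mathbb R^d$, the choice $\mathcal V=\mathbb S$ gives a joint confidence set. Signed coordinates give simultaneous intervals, and signed evaluation functionals give a band.

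For a sequence $P_n\in\mathcal P$, write $\phi_n=\phi(P_n)$, $\Theta_n=\Theta(\phi_n)$ and $s_n=s_{\phi_n}$. Define the elements of $\ell^\infty(B\times\mathbb S)$
$$Z_n:=s_{\hat\phi}-s_n,\qquad Z_n^*:=s_\phi-s_{\hat\phi},$$
where $\phi$ is drawn from the posterior. Let $BL_1$ be the class of functions on this space that are bounded by one and 1-Lipschitz.

**Assumption 2.1.** Every sequence $P_n\in\mathcal P$, indexed by an infinite set of sample sizes, has a subsequence along which:

*(i)* $Z_n\rightsquigarrow\mathbb G$, a tight centered Gaussian process;

*(ii)* $\sup_{f\in BL_1}|E[f(Z_n^*)|D_n]-Ef(\mathbb G)|\to^P0$;

*(iii)* the standard deviation $\sigma(\theta,\nu)$ of $\mathbb G(\theta,\nu)$ is bounded away from zero on $B\times\mathcal V$. Moreover $\hat\omega\to^P\omega$ uniformly on $B\times\mathcal V$, where $\omega$ is nonrandom, bounded away from zero and infinity, and uniformly continuous in $\theta$, uniformly in $\nu$.

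We call such a subsequence *regular*. Its limits $\mathbb G$ and $\omega$ may depend on the subsequence. The procedure is *studentized* if $\omega=\sigma$. Any bootstrap satisfying (ii) can replace the posterior.

## 3. Algorithm to compute the confidence set

Fix $\tau\in(0,1/2)$ and define
$$T_\phi(\theta):=\sup_{\nu\in\mathcal V}\frac{[-s_\phi(\theta,\nu)]_+}{\hat\omega(\theta,\nu)} .$$
Let $\hat q(\theta)$ be the $1-\tau$ posterior quantile of $T_\phi(\theta)$. For a nonrandom window $w_n\in(0,\infty]$, put
$$\hat c(\theta):=\sup\{\hat q(\theta'):\theta'\in\Theta(\hat\phi)\cap B,\ \|\theta'-\theta\|\le w_n\},$$
with $\sup\emptyset=0$. The confidence set is
$$\widehat C:=\{\theta\in B:T_{\hat\phi}(\theta)\le\hat c(\theta)\}.$$
The default $w_n=\infty$ gives a single critical value $\hat c$ and involves no tuning.

**Algorithm 1** (*Default window*)

1. Draw $\phi^{(1)},\dots,\phi^{(J)}$ from the posterior.
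2. For $\theta\in\Theta(\hat\phi)\cap B$, approximate $\hat q(\theta)$ by the $1-\tau$ quantile of $\{T_{\phi^{(j)}}(\theta)\}_{j\le J}$.
3. Maximize over $\theta$ to obtain $\hat c$.
4. Report the $\theta\in B$ with $\langle\nu,M_{\hat\phi}\theta\rangle\le S_{\hat\phi}(\nu)+\hat c\,\hat\omega(\theta,\nu)/\sqrt n$ for all $\nu\in\mathcal V$.

The theory concerns exact quantiles and the exact supremum.

**Remark 3.1.** If $M_\phi=I$, $\mathcal V=\mathbb S$ and $\hat\omega=1$, then $T_\phi(\theta)=\sqrt n\,d(\theta,\Theta(\phi))$. The Bayesian test of Liao and Simoni accepts $\theta$ when $\hat q(\theta)$ is at most a threshold, which they set to twice the critical value for the identified set. Our $\hat c$ is the smallest threshold at which that test accepts every point of $\Theta(\hat\phi)$.

## 4. Large sample coverages

### 4.1. Local rigidity

**Theorem 4.1** (*Local Rigidity*). *Let $P_n\in\mathcal P$ satisfy Assumption 2.1(i). For every $\epsilon>0$ there is $\Lambda<\infty$ such that, for all large $n$, the following holds with probability at least $1-\epsilon$. Every $\theta\in\Theta_n$ has a partner $\hat\theta\in\Theta(\hat\phi)$, and every $\hat\theta\in\Theta(\hat\phi)$ has a partner $\theta\in\Theta_n$, such that $\|\hat\theta-\theta\|\le\Lambda/\sqrt n$ and*
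$$|s_{\hat\phi}(\hat\theta,\nu)-s_n(\theta,\nu)|\le\epsilon\{1+s_n(\theta,\nu)\}\quad\text{for all }\nu\in\mathbb S. \tag{4.1}$$

The reason is that the support of a centered Gaussian law is a linear space. If $g$ is a possible estimation error of the support function, then so are $Lg$ and $-Lg$ for arbitrarily large $L$. Both errors must leave a support function, hence a convex function. On directions with bounded slack, this forces $g$ to be nearly convex and nearly concave. It is therefore nearly linear there, and adding a linear function to a support function translates the set.

On the real line, with $M_\phi=I$, adding (4.1) over $\nu=\pm1$ gives $\sqrt n|\hat\Delta-\Delta|\le\epsilon(2+\sqrt n\Delta)$ for the length $\Delta$ of the interval. This is Stoye's lemma.

### 4.2. Exact coverage of the partially identified parameter

Along a regular sequence, define for $\theta\in\Theta_n$
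$$W_{n,\theta}(z):=\sup_{\nu\in\mathcal V}\frac{-z(\theta,\nu)-s_n(\theta,\nu)}{\omega(\theta,\nu)} .$$
Let $q_n(\theta)$ be the $1-\tau$ quantile of $W_{n,\theta}(\mathbb G)$, and let $c_n:=\sup_{\theta\in\Theta_n}q_n(\theta)$. These critical values are infeasible because they use the true slack functions.

Call $\theta\in\Theta_P$ a *boundary point* if $\inf_{\nu\in\mathcal V}s_{\phi(P)}(\theta,\nu)=0$. For $\mathcal V=\mathbb S$ in $\mathbb R^d$, this is the usual notion.

**Theorem 4.2** (*Uniformly Exact Coverage*). *Suppose Assumption 2.1 holds and $\sqrt n\,w_n\to\infty$, where $w_n=\infty$ is allowed. Then:*

*(i)* $\displaystyle\sup_{P\in\mathcal P}\Big|\inf_{\theta\in\Theta_P}P(\theta\in\widehat C)-(1-\tau)\Big|\to0$;

*(ii) along every regular sequence, $\sup_{\theta\in B}\hat c(\theta)=c_n+o_P(1)$;*

*(iii) if also $w_n\to0$, then $P(\theta\in\widehat C)\to1-\tau$ for every fixed $P\in\mathcal P$ and every boundary point $\theta$ of $\Theta_P$.*

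The identified set may have corners, flat faces or empty interior. Its widths may shrink at different rates in different directions.

### 4.3. Optimality

Take the studentized procedure. We call $(P_n,\theta_n)$ a *critical sequence with constant $c$* if $P_n$ is regular, $\theta_n\in\Theta_n$, $q_n(\theta_n)\to c$, and one of the following holds:

(a) $\theta_n$ is least favorable, meaning that $c_n\to c$;

(b) $w_n\to0$, $P_n=P$ is fixed, and $\theta_n$ is a fixed boundary point.

Every regular sequence has a subsequence admitting points of type (a). In both cases the proof of Theorem 4.2 gives $c>0$, $\hat c(\theta_n)\to^Pc$ and $P_n(\theta_n\in\widehat C)\to1-\tau$.

A *local alternative* is a sequence $Q_n$ of data distributions, possibly along a subsequence, that is contiguous to $P_n$ and under which $s_{\hat\phi}-s_{\phi(Q_n)}\rightsquigarrow\mathbb G$. It need not lie in $\mathcal P$. Its *distance* is
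$$\liminf_n\ \sup_{\nu\in\mathcal V}\frac{-s_{\phi(Q_n)}(\theta_n,\nu)}{\sigma(\theta_n,\nu)},$$
the number of standard errors by which $\theta_n$ lies outside the identified set. For a sequence of confidence sets $C=(C_n)$, define the worst false coverage
$$\beta(C,\delta):=\sup\Big\{\limsup_nQ_n(\theta_n\in C_n):\ (Q_n)\text{ is a local alternative of distance}\ge\delta\Big\}.$$

**Assumption 4.1** (*Efficiency*). For all $\nu_n\in\mathcal V$ and $t>0$, there is a local alternative, defined along the whole sequence, whose log likelihood ratio against $P_n$ is
$$tY_n-t^2/2+o_P(1),\qquad Y_n:=-Z_n(\theta_n,\nu_n)/\sigma(\theta_n,\nu_n).$$

This says that the influence function of each estimated bound is a score of the model.

**Theorem 4.3** (*Optimality and Uniqueness*). *Suppose the conditions of Theorem 4.2 hold with $\omega=\sigma$. Let $(P_n,\theta_n)$ be a critical sequence with constant $c$ that satisfies Assumption 4.1. Let $C$ be any sequence of confidence sets with $\liminf_nP_n(\theta_n\in C_n)\ge1-\tau$. Then:*

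*(i) $\beta(\widehat C,\delta)\le\Phi_N(c-\delta)$ for every $\delta>0$;*

*(ii) for every $\epsilon>0$ there is $\delta_0$, not depending on $C$, such that $\beta(C,\delta)\ge\Phi_N(c-\epsilon-\delta)$ for all $\delta\ge\delta_0$;*

*(iii) unless $P_n(\theta_n\in C_n\triangle\widehat C)\to0$, there is $\epsilon>0$ such that $\beta(C,\delta)\ge\Phi_N(c+\epsilon-\delta)$ for all large $\delta$. In that case $\beta(\widehat C,\delta)/\beta(C,\delta)\to0$ as $\delta\to\infty$.*

The competitor need only be valid along $(P_n,\theta_n)$, so it may be designed with knowledge of the true shape. Rigidity makes this oracle bound attainable without that knowledge.

### 4.4. Verifying the assumptions

Let $\hat\phi$ be the empirical distribution. Let the posterior be the Bayesian bootstrap, that is, the Dirichlet process posterior with vanishing prior mass. Let $\hat\omega$ be either one or the sample standard deviation of the summands of $s_{\hat\phi}(\theta,\nu)/\sqrt n$.

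**Proposition 4.1.** *(i) In Example 2.2, put $F_i=\sup_{\nu\in\mathbb S}|h_i(\nu)|+\|m_i\|$. Suppose that, uniformly over $\mathcal P$, $EF_i^{2+\gamma}$ is bounded for some $\gamma>0$, $\|(Em_i)^{-1}\|$ is bounded, and $\operatorname{Var}\{h_i(\nu)-\nu^Tm_i\theta\}$ is bounded away from zero on $B\times\mathcal V$. Then Assumption 2.1 holds, and Assumption 4.1 holds along every critical sequence.*

*(ii) In Example 2.3, with i.i.d. data, let $\mathcal V$ consist of the signed evaluations at $t\in[t_1,t_2]$. Suppose the functions $H$ form a relatively compact set in the supremum norm, and $H(t_1)$ and $p-H(t_2)$ are bounded away from zero. Then Assumption 2.1 holds.*

In either version of interval regression, the variance condition holds if the smallest eigenvalue of $E[vv^T\operatorname{Var}(Y_1|x,v,Y_2-Y_1)]$ is bounded away from zero. Discrete regressors and intervals of length zero are allowed.

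## 5. Local Bernstein–von Mises theorem for the identified set

We give the closed subsets of $\mathbb R^d$ the topology of Painlevé–Kuratowski convergence.

**Theorem 5.1** (*Local BvM*). *Let $\mathbb E=\mathbb R^d$, let $P_n\in\mathcal P$ satisfy Assumption 2.1(i)–(ii), and let $\theta_n\in\Theta_n$. Along a subsequence, $\sqrt n(\Theta_n-\theta_n)$ converges to a closed convex set $\Gamma$. Under the joint law of the data and the posterior draw,*
$$\Big(\sqrt n\{\Theta(\hat\phi)-\theta_n\},\ \sqrt n\{\Theta(\phi)-\theta_n\}\Big)\rightsquigarrow(\Gamma+\xi,\ \Gamma+\xi+\xi'),$$
*where $\xi$ and $\xi'$ are independent centered Gaussian vectors in $\mathbb R^d$ with a common, possibly singular, covariance.*

Let $\chi_{d,1-\tau}$ be the square root of the $1-\tau$ quantile of $\chi^2_d$.

**Corollary 5.1.** *Let $\mathbb E=\mathbb R^d$ and let Assumption 2.1 hold with $\omega=\sigma$. Along every regular sequence,*
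$$z_{1-\tau}\le c_n\le\chi_{d,1-\tau}+o(1).$$
*Moreover,*
$$\liminf_n\inf_{P\in\mathcal P}\inf_{\theta\in\Theta_P}P\{T_{\hat\phi}(\theta)\le\chi_{d,1-\tau}\}\ge1-\tau .$$

The last statement gives a uniformly valid confidence set that needs no simulation, although its statistic may be a supremum over a continuum of inequalities.

## 6. Illustrations

### 6.1. A set that shrinks to a point

Let $\Theta(\phi)$ be the ball in $\mathbb R^d$ with center $\mu$ and radius $\rho^2$, where $\phi=(\mu,\rho)$. Suppose $\hat\phi\sim N(\phi,I/n)$, the prior is flat, and $\rho^2=r/\sqrt n$. With $\mathcal V=\mathbb S$ and unit weights, $c_n$ solves
$$P(\|\zeta+re_1\|\le r+c)=1-\tau,\qquad\zeta\sim N(0,I_d).$$
For $d=1$ this is the Imbens–Manski equation. In general the solution equals $\chi_{d,1-\tau}$ at $r=0$ and tends to $z_{1-\tau}$ as $r\to\infty$.

For fixed $r$, all estimated slacks are $O_P(1)$. Moment selection with a diverging threshold therefore retains every direction and has limiting critical value $\chi_{d,1-\tau}$. The credible set for the identified set has the same limit. For $d=5$ and $\tau=0.05$ that value is $3.33$, while $c_n$ approaches $1.64$ as $r$ grows.

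### 6.2. A polygon with many sides

Let the true set be a fixed regular $k$-gon in the plane, whose $k$ side positions have independent, asymptotically normal estimators. Take $\mathcal V=\mathbb S$. Covering the polygon requires a studentized critical value of at least $\Phi_N^{-1}((1-\tau)^{1/k})$, which grows like $\sqrt{2\log k}$. By Corollary 5.1, covering the parameter at level $0.95$ requires at most $2.45$ for every fixed $k$. The ratio of the two critical values is thus unbounded already in the plane.

## 7. Discussions

Convexity, nonemptiness and a Gaussian limit together make the local shape of an identified set estimable. With nondegenerate variances and a consistent posterior approximation, this gives uniformly exact inference on the parameter.

The assumptions exclude intersection bounds near ties and estimated bounds that can cross. Optimality is proved in the iterated limit $n\to\infty$ and then $\delta\to\infty$, not at each fixed distance. Step 3 of Algorithm 1 is not a concave maximization and may be costly in high dimensions.

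Validity extends to identified sets of the form $\{\theta:0\in E\mathcal X(\theta)\}$ (Beresteanu et al., 2011), which need not be convex. Retain $\theta$ when the confidence set computed from the $\mathcal X_i(\theta)$ contains zero. If the laws of these random sets satisfy Proposition 4.1(i) with $m=I$, uniformly in $\theta$, then Theorem 4.2 gives uniform validity. It does not give exactness for these models.

## Appendix A. Proofs

We work along a sequence satisfying the parts of Assumption 2.1 required by each statement. We use two facts about a tight centered Gaussian law:

- Its support $\mathbb H$ is a closed linear subspace of probability one (Bogachev, 1998, Theorem 3.6.1).
- It is log-concave (Borell, 1974), so $t\mapsto\log P\{W(\mathbb G)\le t\}$ is concave for every continuous convex $W$.

If $z=s_\phi-s_{\phi'}$, then $z(0,\cdot)=\sqrt n(S_\phi-S_{\phi'})$ and $\sqrt n\|M_\phi-M_{\phi'}\|\le\|z\|$. In particular, $z$ is $\|z\|$-Lipschitz in $\theta$. Let $\mathcal K\subset\ell^\infty(\mathbb S)$ denote the support functions of nonempty bounded convex sets. Functions of $\nu$ are extended from $\mathbb S$ by positive homogeneity.

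### A.1. Proof of Theorem 4.1

**Lemma A.1.** *For every $z\in\mathbb H$ there are nonrandom $\phi_n'\in\Phi$ with $\|s_{\phi_n'}-s_n-z\|\to0$.*

*Proof.* For $\eta>0$, the portmanteau theorem gives
$$\liminf_nP_n(\|Z_n-z\|<\eta)\ge P(\|\mathbb G-z\|<\eta)>0.$$
For all large $n$, some sample therefore has $\hat\phi\in\Phi$ and $\|Z_n-z\|<\eta$. Let $\eta$ decrease slowly with $n$. □

Since $\mathbb H$ is linear, the lemma implies
$$\operatorname{dist}\big(\sqrt nS_{\phi_n}+t\,z(0,\cdot),\ \mathcal K\big)\to0\qquad\text{for all }z\in\mathbb H,\ t\in\mathbb R. \tag{A.1}$$
It also shows that each $z\in\mathbb H$ is Lipschitz in $\theta$, and that $z(0,\cdot)$ is a uniform limit on $\mathbb S$ of differences of support functions. Such differences are positively homogeneous and Lipschitz on the dual space.

**Lemma A.2.** *Let $K$ be a bounded convex set with support function $S$, let $g$ be positively homogeneous and $\Lambda_0$-Lipschitz, and let $L,\eta>0$. Suppose each of $S\pm Lg$ is within $\eta$ of an element of $\mathcal K$. Then for each $x\in K$ there is $\xi\in\mathbb E$ with $\|\xi\|\le\Lambda_0$ and*
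$$|g(\nu)-\langle\nu,\xi\rangle|\le\{S(\nu)-\langle\nu,x\rangle+3\eta\}/L,\qquad\nu\in\mathbb S .$$

*Proof.* Put $a=S-\langle\cdot,x\rangle\ge0$. Add the closed $\eta$-ball to each approximating set, subtract $x$, and divide by $L$. This gives nonempty convex sets $A_\pm$ whose support functions $h_\pm$ satisfy
$$\pm g+a/L\ \le\ h_\pm\ \le\ \pm g+(a+2\eta\|\cdot\|)/L .$$
Consider the convex subset of $\mathbb E\times\mathbb E$
$$\{(y_+-\xi,\ y_-+\xi):\ y_\pm\in A_\pm,\ \|\xi\|\le\Lambda_0\}.$$
If zero were outside its closure, strict separation would give dual vectors $u,v$ with
$$h_+(u)+h_-(v)+\Lambda_0\|u-v\|<0 .$$
But the left side is at least $g(u)-g(v)+\Lambda_0\|u-v\|\ge0$.

Hence there are $\|\xi\|\le\Lambda_0$ and $y_\pm\in A_\pm$ with $\|y_\pm\mp\xi\|\le\eta/L$. For $\nu\in\mathbb S$,
$$\pm\langle\nu,\xi\rangle\le h_\pm(\nu)+\eta/L\le\pm g(\nu)+\{a(\nu)+3\eta\}/L .\qquad\square$$

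*Proof of the theorem.* It suffices to take $\epsilon\le1/6$ and prove (4.1) with $6\epsilon$ in place of $\epsilon$. Put $L=1/\epsilon$ and $\epsilon'=\epsilon/11$.

By tightness and the portmanteau theorem, there are $z_1,\dots,z_m\in\mathbb H$ such that
$$E_n:=\{\min_j\|Z_n-z_j\|<\epsilon'\}$$
has probability at least $1-\epsilon$ for large $n$. Choose positively homogeneous $g_j$ within $\epsilon'$ of $z_j(0,\cdot)$ on $\mathbb S$, with a common Lipschitz constant $\Lambda_0$.

On $E_n$, choose $j$ with $\|Z_n-z_j\|<\epsilon'$. Each of the four functions
$$\sqrt nS_{\phi_n}\pm Lg_j,\qquad\sqrt nS_{\hat\phi}\pm Lg_j$$
is within $(L+1)\epsilon'$ of $\sqrt nS_{\phi_n}+tz_j(0,\cdot)$ for some $t\in\{\pm L,1\pm L\}$. By (A.1), each is within $3L\epsilon'$ of an element of $\mathcal K$ once $n$ exceeds a nonrandom threshold.

Take $\theta\in\Theta_n$ and put $x=M_{\phi_n}\theta$. Apply Lemma A.2 to the set $\sqrt nK(\phi_n)$ and the point $\sqrt nx$. Since $|Z_n(0,\cdot)-g_j|\le2\epsilon'$, we obtain $\|\xi\|\le\Lambda_0$ with
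$$|Z_n(0,\nu)-\langle\nu,\xi\rangle|\le\epsilon\{1+s_n(\theta,\nu)\},\qquad \nu\in\mathbb S.$$
The point $x'=x+\xi/\sqrt n$ then satisfies
$$\sqrt n\{S_{\hat\phi}(\nu)-\langle\nu,x'\rangle\}=s_n(\theta,\nu)+Z_n(0,\nu)-\langle\nu,\xi\rangle\ge-\epsilon .$$
So $d(x',K(\hat\phi))\le\epsilon/\sqrt n$. Choose $\hat x\in K(\hat\phi)$ within $2\epsilon/\sqrt n$ of $x'$ and set $\hat\theta=M_{\hat\phi}^{-1}\hat x$. Then (4.1) holds with $3\epsilon$.

Conversely, take $\hat\theta\in\Theta(\hat\phi)$ and put $\hat x=M_{\hat\phi}\hat\theta$. Apply the lemma to $\sqrt nK(\hat\phi)$ and use the point $\hat x-\xi/\sqrt n$. The same steps give $\theta\in\Theta_n$ with
$$|s_n(\theta,\nu)-s_{\hat\phi}(\hat\theta,\nu)|\le3\epsilon\{1+s_{\hat\phi}(\hat\theta,\nu)\}.$$
Since $3\epsilon\le1/2$, this implies $1+s_{\hat\phi}(\hat\theta,\nu)\le2\{1+s_n(\theta,\nu)\}$. Thus (4.1) holds with $6\epsilon$.

In both cases, with $x=M_{\phi_n}\theta$,
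$$\hat\theta-\theta=M_{\hat\phi}^{-1}\{\hat x-x-(M_{\hat\phi}-M_{\phi_n})\theta\}.$$
On $E_n$ we have $\sqrt n\|\hat x-x\|\le\Lambda_0+1$, and $\sqrt n\|M_{\hat\phi}-M_{\phi_n}\|$ is bounded by a constant. Hence $\|M_{\hat\phi}^{-1}\|$ is also bounded for large $n$. This gives $\Lambda$. □

### A.2. Proof of Theorem 4.2

Let $\underline\omega=\inf\omega$ and $\kappa=\inf\sigma/\omega>0$, with infima over $B\times\mathcal V$. Put $a_n(\theta)=\inf_{\nu\in\mathcal V}s_n(\theta,\nu)/\omega(\theta,\nu)$.

**Lemma A.3.** *There are positive constants $t_1,b_1,b_2,\eta_0$ such that, for all $n$, all $\theta\in\Theta_n$ and all $|\eta|\le\eta_0$,*
$$\kappa z_{1-\tau}\le q_n(\theta)+a_n(\theta)\le t_1,$$
$$b_1|\eta|\le\big|P\{W_{n,\theta}(\mathbb G)\le q_n(\theta)+\eta\}-(1-\tau)\big|\le b_2|\eta| .$$

*Proof.* Let $F$ be the distribution function of $W_{n,\theta}(\mathbb G)+a_n(\theta)$. For $t>0$,
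$$0<p(t):=P(\|\mathbb G\|\le\underline\omega t)\le F(t)\le\Phi_N(t/\kappa).$$
Positivity holds because $0\in\mathbb H$. The upper bound follows by considering directions that nearly attain $a_n(\theta)$.

Put $t_0=\kappa z_{1-\tau}>0$ and choose $t_1$ with $p(t_1)\ge1-\tau/2$. The $1-\tau$ quantile of $F$ lies in $[t_0,t_1]$.

The function $\log F$ is concave and nonpositive. Its slope on $[t_0/2,\infty)$ is therefore at most $b_2:=4|\log p(t_0/4)|/t_0$. So $F$ is $b_2$-Lipschitz there and equals $1-\tau$ at its quantile.

Within $\eta_0:=\min\{t_0/2,\tau/(4b_2)\}$ of the quantile, we have $3/8\le F\le1-3\tau/4$. By concavity, the slope of $\log F$ on that interval is at least
$$t_1^{-1}\log\{(1-\tau/2)/(1-3\tau/4)\}.$$
Take $b_1$ to be $3/8$ of this number. □

The maps $W_{n,\theta}$ are all $1/\underline\omega$-Lipschitz, and weak convergence to a tight limit is uniform over $BL_1$. For each $\eta>0$, uniformly in $\theta\in\Theta_n$ and $t\in\mathbb R$, it follows that
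$$P\{W_{n,\theta}(\mathbb G)\le t-\eta\}-o(1)\le P_n\{W_{n,\theta}(Z_n)\le t\}\le P\{W_{n,\theta}(\mathbb G)\le t+\eta\}+o(1). \tag{A.2}$$
The same bounds hold for $P\{W_{n,\theta}(Z_n^*)\le t|D_n\}$, with $o_P(1)$ remainders.

For $t\ge0$, the inequality $T_{\hat\phi}(\theta)\le t$ means that $-Z_n(\theta,\cdot)-s_n(\theta,\cdot)\le t\hat\omega(\theta,\cdot)$ on $\mathcal V$. So, with probability tending to one, for all $\theta\in\Theta_n$ and all $t$ in a given bounded subset of $[0,\infty)$,
$$W_{n,\theta}(Z_n)\le t-\eta\ \Longrightarrow\ T_{\hat\phi}(\theta)\le t\ \Longrightarrow\ W_{n,\theta}(Z_n)\le t+\eta . \tag{A.3}$$

**Lemma A.4.** *Let $0<\eta\le\eta_0$. For all sufficiently small $\epsilon$, with probability at least $1-\epsilon-o(1)$, the partners in Theorem 4.1 exist and all satisfy $|\hat q(\hat\theta)-q_n(\theta)_+|\le3\eta$.*

*Proof.* Suppose $a,a'\ge0$ and $|a'-a|\le\epsilon(1+a)$, with $\epsilon\le1/2$. Then for real $y$,
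$$|[y-a']_+-[y-a]_+|\le2\epsilon(1+|y|).$$
Indeed, the left side vanishes unless $\min(a,a')\le|y|$, and $1+a\le2(1+a')$.

Now use $s_\phi=s_{\hat\phi}+Z_n^*$, inequality (4.1), the Lipschitz property of $Z_n^*$ in $\theta$, and Assumption 2.1(iii). For large $n$ all partners lie in $B$ and satisfy
$$|T_\phi(\hat\theta)-W_{n,\theta}(Z_n^*)_+|\le\{2\epsilon/\underline\omega+o_P(1)\}(1+\|Z_n^*\|). \tag{A.4}$$
The $o_P(1)$ term depends neither on the pair nor on the posterior draw.

Choose $A$ such that $P(\|Z_n^*\|>A|D_n)\le b_1\eta/2$ with probability tending to one. For small $\epsilon$, with probability tending to one, the right side of (A.4) is at most $\eta$ whenever $\|Z_n^*\|\le A$.

The posterior version of (A.2) is uniform in $\theta$, so it applies to data-dependent partners. With Lemma A.3 it gives
$$P\{T_\phi(\hat\theta)\le q_n(\theta)_++3\eta\,|D_n\}\ge1-\tau+b_1\eta/2-o_P(1).$$
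When $q_n(\theta)\ge3\eta$, it also gives
$$P\{T_\phi(\hat\theta)\le q_n(\theta)-3\eta\,|D_n\}\le1-\tau-b_1\eta/2+o_P(1).$$
When $q_n(\theta)<3\eta$, the required lower bound follows from $\hat q\ge0$. □

*Proof of the theorem.* By the subsequence criterion, it suffices to consider regular sequences. For each $\nu$ we have $\inf_{\theta\in\Theta_n}s_n(\theta,\nu)=0$. Lemma A.3 therefore gives
$$\kappa z_{1-\tau}\le c_n\le t_1. \tag{A.5}$$
Part (ii) now follows from Lemma A.4, because partners exist in both directions.

For every fixed $\Lambda$, eventually $\Lambda/\sqrt n\le w_n$. The same lemma thus gives, uniformly in $\theta\in\Theta_n$,
$$q_n(\theta)_+-o_P(1)\le\hat c(\theta)\le\sup_{\theta'\in\Theta_n,\ \|\theta'-\theta\|\le2w_n}q_n(\theta')_++o_P(1). \tag{A.6}$$

*Part (i).* Fix a small $\eta>0$. With probability tending to one, $\hat c(\theta)\ge[q_n(\theta)-\eta]_+$ for all $\theta\in\Theta_n$. By (A.3), the inequality $W_{n,\theta}(Z_n)\le q_n(\theta)-2\eta$ then implies $\theta\in\widehat C$. By (A.2) and Lemma A.3,
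$$\inf_{\theta\in\Theta_n}P_n(\theta\in\widehat C)\ge1-\tau-3b_2\eta-o(1).$$

For the reverse bound, choose $\theta_n$ with $q_n(\theta_n)=c_n-o(1)$. By (A.5) and (A.6),
$$\liminf_nq_n(\theta_n)>0,\qquad\hat c(\theta_n)=q_n(\theta_n)+o_P(1). \tag{A.7}$$
For any sequence satisfying (A.7), the bounds (A.2), (A.3) and Lemma A.3 give
$$P_n(\theta_n\in\widehat C)\le1-\tau+3b_2\eta+o(1).$$
Let $\eta\downarrow0$.

*Part (iii).* We verify (A.7) at a fixed boundary point $\theta$. Lemma A.3 gives $q_n(\theta)\ge\kappa z_{1-\tau}$. Define
$$N_\eta=\{\nu\in\mathcal V:s_n(\theta,\nu)\le\sqrt n\,\eta\},\qquad U(z)=\lim_{\eta\downarrow0}\sup_{\nu\in N_\eta}\frac{-z(\theta,\nu)}{\omega(\theta,\nu)}.$$
The sets $N_\eta$ are nonempty and do not depend on $n$. Letting $\eta\downarrow0$ for fixed $n$ shows that $W_{n,\theta}\ge U$.

Let $\theta_n'\in\Theta_P$ converge to $\theta$. The slack $s_n(\theta_n',\cdot)$ is nonnegative on $N_\eta$ and diverges uniformly on $\mathcal V\setminus N_\eta$. Hence $\limsup_nW_{n,\theta_n'}(z)\le U(z)$ for $z\in\mathbb H$. It follows that
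$$[W_{n,\theta_n'}(\mathbb G)-W_{n,\theta}(\mathbb G)]_+\to0\quad\text{almost surely}.$$
By Lemma A.3, $\limsup_n\{q_n(\theta_n')-q_n(\theta)\}\le0$. Since $w_n\to0$, (A.6) gives (A.7). □

### A.3. Proof of Theorem 4.3

*Part (i).* Take a local alternative of distance at least $\delta$. Choose $\nu_n$ with $-s_{\phi(Q_n)}(\theta_n,\nu_n)/\sigma(\theta_n,\nu_n)\ge\delta-o(1)$. By contiguity, $\hat c(\theta_n)\to c$ and $\hat\omega\to\sigma$ in $Q_n$-probability. So $\theta_n\in\widehat C$ implies
$$-(s_{\hat\phi}-s_{\phi(Q_n)})(\theta_n,\nu_n)/\sigma(\theta_n,\nu_n)\le c-\delta+o_P(1).$$
The left side is asymptotically standard normal under $Q_n$, which proves (i).

For the other parts, write $W_n=W_{n,\theta_n}(Z_n)$.

**Lemma A.5.** *For all $b,\epsilon,\eta>0$ there is $\delta_0$, not depending on $C$, such that*
$$\limsup_nP_n(\theta_n\in C_n,\ W_n>b+\epsilon)\ge\eta$$
*implies $\beta(C,\delta)\ge\Phi_N(b-\delta)$ for all $\delta\ge\delta_0$.*

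*Proof.* Put
$$Y_n(\nu)=-\frac{Z_n(\theta_n,\nu)}{\sigma(\theta_n,\nu)},\qquad r_n(\nu)=\frac{s_n(\theta_n,\nu)}{\sigma(\theta_n,\nu)}\ge0,$$
so that $W_n=\sup_{\mathcal V}(Y_n-r_n)$.

Choose $z_1,\dots,z_m$ such that the event $E_n=\{\min_k\|Z_n-z_k\|<\epsilon\inf\sigma/8\}$ eventually has probability at least $1-\eta/2$. Let $A=\epsilon+\max_k\|z_k\|/\inf\sigma$. On $E_n$ we have $|Y_n|\le A$, so only directions with $r_n(\nu)\le A$ can make $Y_n-r_n$ positive.

For those directions, the vector with entries $r_n(\nu)$ and $z_k(\theta_n,\nu)/\sigma(\theta_n,\nu)$, $k\le m$, lies in $[-A,A]^{m+1}$. Partition this cube into $N$ cells of side at most $\epsilon/8$, and select one direction from each occupied cell. The selection is nonrandom and $N$ does not depend on $n$. On $E_n$, replacing a direction by its representative changes $Y_n-r_n$ by at most $\epsilon/2$.

Along a subsequence there are therefore nonrandom $\nu_n$ with $r_n(\nu_n)\to r\in[0,A]$ and
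$$P_n\{\theta_n\in C_n,\ Y_n(\nu_n)>r+b\}\ge\gamma_0:=\eta/(4N).$$

Apply Assumption 4.1 with $t=r+\delta$. By Le Cam's third lemma, $Y_n(\nu_n)\rightsquigarrow N(t,1)$ under $Q_n$. By the definition of a local alternative, under $Q_n$ also
$$Y_n(\nu_n)-r_n(\nu_n)+\frac{s_{\phi(Q_n)}(\theta_n,\nu_n)}{\sigma(\theta_n,\nu_n)}\rightsquigarrow N(0,1).$$
The last ratio thus tends to $r-t=-\delta$, so along the subsequence the alternative has distance at least $\delta$. Integrating its likelihood ratio over the event above gives
$$\beta(C,\delta)\ge\gamma_0e^{t(r+b)-t^2/2}=\gamma_0e^{\{(r+b)^2-(\delta-b)^2\}/2}\ge\gamma_0e^{-(\delta-b)^2/2}.$$
Since $\Phi_N(-x)\le x^{-1}e^{-x^2/2}$ for $x>0$, we may take $\delta_0=b+1/\gamma_0$. □

*Part (ii).* We may assume $\epsilon<\min(c,\eta_0)$. By (A.2) and Lemma A.3,
$$\limsup_nP_n(W_n\le c-\epsilon/2)\le1-\tau-b_1\epsilon/2.$$
The coverage of $C_n$ then gives $\liminf_nP_n(\theta_n\in C_n,\ W_n>c-\epsilon/2)\ge b_1\epsilon/2$. Apply Lemma A.5 with $b=c-\epsilon$ and margin $\epsilon/2$.

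*Part (iii).* Since $P_n(\theta_n\in\widehat C)\to1-\tau$,
$$P_n(\theta_n\in\widehat C\setminus C_n)\le P_n(\theta_n\in C_n\setminus\widehat C)+o(1).$$
The hypothesis therefore gives $\limsup_nP_n(\theta_n\in C_n\setminus\widehat C)\ge2\eta$ for some $\eta>0$.

By (A.3), $\theta_n\notin\widehat C$ implies $W_n>c-\epsilon$, outside an event of vanishing probability. For small $\epsilon$,
$$\limsup_nP_n(c-\epsilon<W_n\le c+2\epsilon)\le3b_2\epsilon\le\eta.$$
Apply Lemma A.5 with $b=c+\epsilon$. The ratio statement follows from (i), because $\Phi_N(c-\delta)/\Phi_N(c+\epsilon-\delta)\to0$. □

### A.4. Proof of Proposition 4.1

We use the Jain–Marcus theorem for arrays (van der Vaart and Wellner, 1996, Example 2.11.13). It states that sums of independent centered processes on a compact Euclidean set converge to a tight Gaussian process if three conditions hold:

- the sums of their expected squared Lipschitz constants are bounded;
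- their supremum norms satisfy the Lindeberg condition;
- the covariance functions of the sums converge.

*Part (i).* The function $f_i(\theta,\nu)=h_i(\nu)-\nu^Tm_i\theta$ has supremum norm and Lipschitz constant on $B\times\mathbb S$ bounded by a multiple of $F_i$. Its covariance functions are thus bounded and equi-Lipschitz over $\mathcal P$, and they converge uniformly along a subsequence. The moment bound gives the Lindeberg condition. This proves Assumption 2.1(i).

The moment bound and a finite-net argument also give three further facts. The sample covariance converges uniformly in probability. The average $n^{-1}\sum_iF_i^2$ is bounded by a constant with probability tending to one. Finally, $\max_iF_i/\sqrt n\to^P0$. The first fact proves Assumption 2.1(iii).

With independent standard exponential variables $e_i$, the Bayesian bootstrap satisfies
$$Z_n^*=\bar e^{-1}n^{-1/2}\sum_i(e_i-1)(f_i-\bar f).$$
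The three facts verify the conditions of the array theorem conditionally on the data, in probability. This proves Assumption 2.1(ii).

For Assumption 4.1, let $u_n=-(f-E_{P_n}f)(\theta_n,\nu_n)/\sigma(\theta_n,\nu_n)$. Truncate $u_n$ at $\pm n^{1/4}$ and recenter it to obtain $\tilde u_n$. Then $E(u_n-\tilde u_n)^2\to0$ and $E\tilde u_n^2\to1$.

Give each observation the density $1+t\tilde u_n/\sqrt n$ relative to $P_n$. A second-order expansion of the logarithm gives the required likelihood ratio, and Le Cam's first lemma gives contiguity. The density tends to one uniformly, so the moments remain bounded and the covariance limit is unchanged. The array theorem therefore gives the same limit $\mathbb G$ under $Q_n$.

*Part (ii).* Pass to a subsequence along which $H_n$ converges uniformly. The data can be generated from i.i.d. uniform variables so that $\hat H=\hat F_U\circ H_n$, where $\hat F_U$ is their empirical distribution function. The uniform empirical process and its Bayesian bootstrap version converge to a Brownian bridge (Lo, 1987), whose paths are uniformly continuous. This convergence is therefore preserved by composition with $H_n$.

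The support function $\langle\nu,H\rangle+\{1-H(\infty)\}\sup_{Q\in\mathcal Q}\langle\nu,Q\rangle$ is a continuous affine function of $H$ into $\ell^\infty(\mathbb S)$. This proves Assumption 2.1(i)–(ii).

On $\mathcal V$ the variances are $H(t)\{1-H(t)\}$ and $\{p-H(t)\}\{1-p+H(t)\}$. They are bounded away from zero and are estimated uniformly consistently, which proves (iii). □

### A.5. Proofs for Section 5

We use three facts from Rockafellar and Wets (1998, Theorems 4.18 and 7.17, Corollary 11.36):

- A sequence of closed sets in $\mathbb R^d$ containing zero has a convergent subsequence.
- Epi-limits of convex functions are convex.
- Nonempty closed convex sets converge to a nonempty closed convex set if and only if their support functions epi-converge to its support function.

*Proof of Theorem 5.1.* Pass to a subsequence with $\theta_n\to\theta_0$, $M_{\phi_n}\to M_0$ invertible, and $\sqrt n\{K(\phi_n)-M_{\phi_n}\theta_n\}\to\Gamma_0$. Then $s_n(\theta_n,\cdot)$ epi-converges to the support function $h$ of $\Gamma_0$.

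Let $z\in\mathbb H$ and take any $\phi_n'$ with $s_{\phi_n'}-s_n\to z$. Such a sequence exists by Lemma A.1. The differences $(s_{\phi_n'}-s_n)(\theta_n,\cdot)$ converge locally uniformly to the continuous function $z(\theta_0,\cdot)$. So $s_{\phi_n'}(\theta_n,\cdot)$ epi-converges to $h+z(\theta_0,\cdot)$, which is therefore convex.

Replace $z$ by $\pm Lz$, divide by $L$, and let $L\to\infty$. This shows that $z(\theta_0,\cdot)$ is both convex and concave on the cone $\{h<\infty\}$. Being positively homogeneous, it equals $\langle\cdot,\xi_0(z)\rangle$ there for a unique $\xi_0(z)$ in the span of the cone. The map $\xi_0$ is linear and continuous, since it is determined by finitely many evaluations of $z$.

Thus $h+z(\theta_0,\cdot)$ is the support function of $\Gamma_0+\xi_0(z)$. Since $M_{\phi_n'}\to M_0$,
$$\sqrt n\{\Theta(\phi_n')-\theta_n\}\to M_0^{-1}\{\Gamma_0+\xi_0(z)\}.$$
The same argument applies along any further subsequence.

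Assumption 2.1(i)–(ii) gives $(Z_n,Z_n+Z_n^*)\rightsquigarrow(\mathbb G,\mathbb G+\mathbb G')$, where $\mathbb G'$ is an independent copy of $\mathbb G$. The extended continuous mapping theorem (van der Vaart and Wellner, 1996, Theorem 1.11.1) proves the claim with $\Gamma=M_0^{-1}\Gamma_0$ and $\xi=M_0^{-1}\xi_0(\mathbb G)$. □

*Proof of Corollary 5.1.* The lower bound is (A.5) with $\kappa=1$. For the upper bound, start from a subsequence attaining $\limsup_nc_n$. Choose $\theta_n$ with $q_n(\theta_n)=c_n-o(1)$ and use the preceding construction. Let $\Sigma$ be the covariance of $\xi_0(\mathbb G)$ and $\Sigma^+$ its generalized inverse.

Fix a path of $\mathbb G$. Along any subsequence on which $W_{n,\theta_n}(\mathbb G)$ is bounded below, near-maximizing directions have bounded slack. By epi-convergence, each of their limit points $\nu$ satisfies $h(\nu)<\infty$. At such a point,
$$\mathbb G(\theta_0,\nu)=\nu^T\xi_0(\mathbb G),\qquad\sigma^2(\theta_0,\nu)=\nu^T\Sigma\nu.$$
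Continuity of $\mathbb G$ and $\sigma$, nonnegativity of the slack, and the Cauchy–Schwarz inequality give
$$\limsup_nW_{n,\theta_n}(\mathbb G)\le\{\xi_0(\mathbb G)^T\Sigma^+\xi_0(\mathbb G)\}^{1/2}\quad\text{almost surely}.$$
The quadratic form is chi-squared with at most $d$ degrees of freedom. By Fatou's lemma, $\limsup_nc_n\le\chi_{d,1-\tau}$.

The coverage statement follows from (A.2), (A.3) and Lemma A.3, as in the proof of Theorem 4.2(i). □

## References

Andrews, D.W.K., Shi, X., 2017. Inference based on many conditional moment inequalities. J. Econometrics 196, 275–287.

Andrews, D.W.K., Soares, G., 2010. Inference for parameters defined by moment inequalities using generalized moment selection. Econometrica 78, 119–157.

Armstrong, T.B., 2014. A note on minimax testing and confidence intervals in moment inequality models. arXiv:1412.5656.

Beresteanu, A., Molchanov, I., Molinari, F., 2011. Sharp identification regions in models with convex moment predictions. Econometrica 79, 1785–1821.

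Beresteanu, A., Molinari, F., 2008. Asymptotic properties for a class of partially identified models. Econometrica 76, 763–814.

Berger, R.L., Boos, D.D., 1994. P values maximized over a confidence set for the nuisance parameter. J. Amer. Statist. Assoc. 89, 1012–1016.

Bogachev, V.I., 1998. Gaussian Measures. American Mathematical Society.

Bontemps, C., Magnac, T., Maurin, E., 2012. Set identified linear models. Econometrica 80, 1129–1155.

Borell, C., 1974. Convex measures on locally convex spaces. Ark. Mat. 12, 239–252.

Chandrasekhar, A., Chernozhukov, V., Molinari, F., Schrimpf, P., 2012. Inference for best linear approximations to set identified functions. arXiv:1212.5627.

Chen, X., Christensen, T., Tamer, E., 2018. Monte Carlo confidence sets for identified sets. Econometrica 86, 1965–2018.

Chernozhukov, V., Hong, H., Tamer, E., 2007. Estimation and confidence regions for parameter sets in econometric models. Econometrica 75, 1243–1284, and supplement.

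Frandsen and Pond, 2025. Cited here as described in Imai and Okamoto (2026).

Giacomini, R., Kitagawa, T., 2021. Robust Bayesian inference for set-identified models. Econometrica 89, 1519–1556.

Imai, S., Okamoto, Y., 2026. Uniform confidence bands for infinite-dimensional partially identified parameters. arXiv:2606.21224.

Imbens, G.W., Manski, C.F., 2004. Confidence intervals for partially identified parameters. Econometrica 72, 1845–1857.

Kaido, H., Santos, A., 2014. Asymptotically efficient estimation of models defined by convex moment inequalities. Econometrica 82, 387–413.

Kline, B., Tamer, E., 2016. Bayesian inference in a class of partially identified models. Quant. Econom. 7, 329–366.

Liao, Y., Simoni, A., 2019. Bayesian inference for partially identified smooth convex models. J. Econometrics 211, 338–360.

Lo, A.Y., 1987. A large sample study of the Bayesian bootstrap. Ann. Statist. 15, 360–375.

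Lyashenko, N.N., 1983. Statistics of random compacts in Euclidean space. J. Soviet Math. 21, 76–92.

Moon, H.R., Schorfheide, F., 2012. Bayesian and frequentist inference in partially identified models. Econometrica 80, 755–782.

Pichler, A., 2017. Geometry of the expected value set and the set-valued sample mean process. arXiv:1708.05735.

Puri, M.L., Ralescu, D.A., 1985. The concept of normality for fuzzy random variables. Ann. Probab. 13, 1373–1379.

Rockafellar, R.T., Wets, R.J.-B., 1998. Variational Analysis. Springer.

Stein, C., 1956. The admissibility of Hotelling's $T^2$-test. Ann. Math. Statist. 27, 616–623.

Stoye, J., 2009. More on confidence intervals for partially identified parameters. Econometrica 77, 1299–1315.

van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer.
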